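\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}

\title{Best Arm Identification under Arbitrary Dependence:\\ Entropy as the Effective Number of Arms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-confidence best arm identification with $K$ dependent arms, when any subset can be queried in a round and every observed reward costs one query. Known guarantees depend on the covariance of the arms, and known explicit lower bounds concern specially constructed distributions. We prove a lower bound for \emph{every} joint distribution on $[0,1]^K$ whose best mean is bounded away from one. A single algorithm matches it as the error probability $\delta$ tends to zero, up to a squared logarithm of the smallest gap. The resulting complexity is not determined by the means and the covariance, even approximately. For Bernoulli arms with gaps of order $\Delta$ and best mean bounded away from zero and one, it equals $(H/\Delta^2+K/\Delta)\log(1/\delta)$ up to logarithms of $\Delta$, on each instance. Here $H$ is the joint Shannon entropy of the reward differences. We also determine the minimax price of learning the dependence at a fixed $\delta$. If its description takes $R$ nats, a third term $\sqrt{KR\log(1/\delta)}/\Delta$ is necessary and sufficient, up to logarithms, until the cost reaches that of independent arms.
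\end{abstract}

\section{Introduction and setting}

In best arm identification (BAI), a learner samples $K$ reward distributions in order to find the one with the largest mean. Often several arms can be tried on the same occasion: classifiers on the same test point, or simulated systems with the same random numbers. The rewards are then dependent, and observing some of them gives information about the others.

We use the protocol of Saad, Blanchard and Verzelen \cite{sbv}. In each round $t$, an independent copy of $X=(X_1,\dots,X_K)$ is drawn from an unknown distribution $\nu$ on $[0,1]^K$. The learner selects $C_t\subseteq[K]=\{1,\dots,K\}$, using past rounds and its own randomness, and sees the coordinates in $C_t$. At a stopping time $\tau$ it names an arm. Its cost is
\[
N=\sum_{t\le\tau}|C_t|.
\]
Rounds with $C_t=\emptyset$ can be ignored. An algorithm is \emph{$\delta$-sound} if, for every distribution with a unique best arm, it stops almost surely and errs with probability at most $\delta$. Throughout, $K\ge2$ and $\delta\in(0,1/4)$. We speak of \emph{Bernoulli arms} when $\nu$ is supported on $\{0,1\}^K$. Nothing is assumed about the dependence.

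For the analysis, label the arms so that their means satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K$, and put
\[
Y_i=X_1-X_i,\qquad \Delta_i=\E Y_i,\qquad \Delta=\Delta_2,\qquad G(\nu)=\sum_{i\ge2}\frac1{\Delta_i}.
\]
The \emph{complexity} of $\nu$ is
\[
T^*(\nu)=\inf\ \limsup_{\delta\to0}\frac{\E_\nu N}{\log(1/\delta)},
\]
where the infimum runs over all families of $\delta$-sound algorithms, including those tailored to $\nu$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive numerical constants that may change between occurrences.

\section{Motivation and main contributions}\label{sec:mot}

For independent arms with variances of order one, $T^*(\nu)$ is of order $\sum_{i\ge2}\Delta_i^{-2}$. The algorithm of \cite{sbv} replaces this sum, up to logarithms, by
\begin{equation}\label{eq:P}
P(\nu)=\sum_{i\ge2}\lambda_i,\qquad
\lambda_i=\min_{j:\,\mu_j>\mu_i}\left\{\frac{\Var(X_j-X_i)}{(\mu_j-\mu_i)^2}+\frac1{\mu_j-\mu_i}\right\}.
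\end{equation}
The lower bounds in that paper hold for the worst distribution with prescribed means and prescribed bounds on $\Var(Y_i)$. Its authors ask for a sharper bound that accounts for an arbitrary covariance matrix. We consider the question behind this one:
\begin{center}
\emph{For a given joint distribution, how many queries can dependence save?}
\end{center}

A toy example shows that the covariance cannot give the answer. Let $K=2^d\ge4$ and let $\xi$ be uniform on $\mathbb F_2^d$. Take the $K-1$ nonzero linear forms of $\xi$ as suboptimal arms, and add an independent Bernoulli arm of mean $1/2+1/K$. These arms are pairwise independent, so they have the same means and covariance as fully independent arms. Yet $d$ of the suboptimal rewards determine all the others. The results below give $T^*\le CK^2\log^3K$ for this instance and $T^*\ge cK^3$ for the independent one.

\paragraph{The complexity of each instance.}
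What matters is how well a few arms predict the rest. For $A\subseteq[K]$ let $d_i(A)=\E\,\Var(Y_i\mid X_A)$, where $X_A=(X_j)_{j\in A}$. Define
\begin{equation}\label{eq:Psi}
s(n)=\min\big\{\E|B|:\ \E\, d_i(B)\le n\Delta_i^2\ \text{ for all }i\ge2\big\},\qquad
\Psi(\nu)=\sup_{n\ge1}\,n\,s(n).
\end{equation}
The minimum is over the laws of a random subset $B$ of $[K]$. Informally, $s(n)$ counts the arms that still have to be queried after $n$ rounds. We show that, whenever $\mu_1\le3/4$,
\begin{equation}\label{eq:main}
\tfrac1{37}\big(\Psi(\nu)+G(\nu)\big)\ \le\ T^*(\nu)\ \le\ C\log^2(e/\Delta)\big(\Psi(\nu)+G(\nu)\big).
\end{equation}
The lower bound is non-asymptotic (Theorem~\ref{thm:low}). The upper bound is attained by one algorithm that does not know $\nu$ (Theorem~\ref{thm:up}). The ratio of the two does not involve $K$.

\paragraph{Entropy as the effective number of arms.}
For Bernoulli arms with $\mu_1\in[1/4,3/4]$ and all gaps of order $\Delta$, the complexity has a closed form. Up to powers of $\log(e/\Delta)$,
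\[
T^*(\nu)\ \approx\ \frac{H(Y_2,\dots,Y_K)}{\Delta^2}+\frac K\Delta ,
\]
where $H$ denotes Shannon entropy. The numerator is within $\log2$ of $H(X)$. The main point is the converse (Theorem~\ref{thm:ent}): \emph{every} such distribution of high entropy is hard, however its arms are coupled. Corollary~\ref{cor:ent} also treats unequal gaps.

\paragraph{The price of learning the dependence.}
As $\delta\to0$, learning $\nu$ has negligible cost. At a fixed $\delta$ it does not. Suppose that the arms are Bernoulli and that $\nu$ is one of $e^R$ candidates, each with entropy at most $h$ and gaps at least $\varepsilon$. For $h$ at least logarithmic, the minimax number of queries is, up to powers of $\log(K/\varepsilon)$,
\begin{equation}\label{eq:three}
W=\min\left\{\frac{K\log(1/\delta)}{\varepsilon^2},\ \Big(\frac h{\varepsilon^2}+\frac K\varepsilon\Big)\log\frac1\delta+\frac{\sqrt{KR\log(1/\delta)}}{\varepsilon}\right\}
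\end{equation}
(Theorems~\ref{thm:fin} and~\ref{thm:learn}). The last term is the geometric mean of the description length and the cost of independent arms. The algorithm remains sound when all candidates are wrong.

\section{Related work}

\paragraph{Best arm identification:}
For independent arms, elimination methods and lower bounds go back to \cite{emm,mt}, and the asymptotic complexity is given in \cite{kcg,gk}. Viewing each subset as an experiment, the approach of Chernoff \cite{ch} leads to a max--min problem over allocations and alternative distributions. Our lower bounds start from this standard change of measure, and the work lies in evaluating it. The recently proved gap-entropy conjecture \cite{akl,yzz} concerns a different entropy, that of the spread of the gaps of independent arms across scales.

\paragraph{Dependent arms:}
The closest work is \cite{sbv}, from which we take the protocol and the use of empirical Bernstein bounds on reward differences. Correlated sampling has also been studied in simulation \cite{fu}. In language model evaluation, Zhou et al.\ \cite{zhou} predict unobserved scores by low-rank factorization, and Tolochinsky et al.\ \cite{ttr} debias such predictions to obtain valid confidence intervals. We know of no earlier explicit characterization of the query complexity for an arbitrary joint distribution.

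\paragraph{Variance reduction and information theory:}
Our estimator is a multilevel Monte Carlo estimator \cite{giles}. Related uses of regression as a control variate appear in \cite{rrz,su,ppi}. The training step is the usual conversion of a Bayesian code into a predictor \cite{hks,yb}, and greedy selection by entropy is also used in \cite{hu}. Conditioning on random coordinates is the idea of the pinning lemma \cite{mon,rt}. Our differential inequality resembles those of stochastic localization \cite{eldan}, and integrating conditional entropies recalls the area theorem of coding theory \cite{akt}. In our lower bounds, the random conditioning is driven by the query frequencies of the algorithm under study.

\section{Algorithm and main theorem for bounded variables}

Both of our algorithms use the following estimator. Let $F_0$ be a difference of two rewards. Let $F_1,\dots,F_J$ be $[-1,1]$-valued predictors of $F_0$, possibly randomized, with $F_J$ constant. A \emph{multilevel sample} is
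\begin{equation}\label{eq:Z}
Z=F_J+\sum_{j=0}^{J-1}\big(\text{average of }F_j-F_{j+1}\text{ over }2^j\text{ fresh rounds}\big).
\end{equation}
The sum telescopes in expectation, so $\E Z=\E F_0$ for any predictors. Good predictors make the variance small. The frequently sampled levels are cheap if their predictors read few arms. From independent copies of $Z$ we form an empirical Bernstein interval \emph{at level $x$}, which fails with probability at most $e^{-x}$ (Lemma~\ref{lem:eb}).

Algorithm~\ref{alg:1} chooses the predictors by solving an empirical version of \eqref{eq:Psi}. In it, $c_0$ is a sufficiently large numerical constant. An epoch is abandoned if the empirical best arm is tied, if a linear program is infeasible, or as soon as line~\ref{l:play} would use more than $2^rx$ queries.

\begin{algorithm}[ht]
\caption{Multilevel-BAI}\label{alg:1}
\begin{algorithmic}[1]
\FOR{epochs $r=1,2,\dots$, with $x=\log(2^{r+3}K/\delta)$}
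\STATE Query all arms in $2(r+\lceil\sqrt{\log(1/\delta)}\rceil)$ pilot rounds. Let $a$ be the empirical best arm. For $i\ne a$, let $\hat\Delta_i$ be $3/2$ times the empirical gap of $i$.
\STATE For all $i\neq a$ and $A\subseteq[K]$, fit a histogram regression $f_{i,A}$ of $X_a-X_i$ on $X_A$, using half of the pilot. Let $\hat d_i(A)$ be its mean squared error on the other half.
\STATE Set $J=\lceil\log_2(4/\min_i\hat\Delta_i^2)\rceil$, $j_i=\lceil\log_2(1/\hat\Delta_i)\rceil$ and $m=\lceil c_0Jx\rceil$.
\STATE For $0<j<J$, choose the law of $B_j$ to minimize $\E|B_j|$ subject to $\E\,\hat d_i(B_j)\le2^{j+1}\hat\Delta_i^2$ for all $i\ne a$. Set $B_0=B_J=\emptyset$.
\STATE For each $0\le j<J$, play $m2^j$ rounds. In each, draw $B_j$ and $B_{j+1}$ afresh and query them, together with $\{a,i\}$ for every $i$ with $j_i=j$.\label{l:play}
\STATE For $i\ne a$, group the rounds of levels $j\ge j_i$ into $m2^{j_i}$ multilevel samples for the sequence $X_a-X_i$, $(f_{i,B_j}(X_{B_j}))_{j_i<j<J}$, $0$. Compute their interval at level $x$.
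\STATE If all these intervals lie in $(0,\infty)$, \textbf{return} $a$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:up}
Algorithm~\ref{alg:1} is $\delta$-sound. For every $\nu$ on $[0,1]^K$ with a unique best arm,
\[
\limsup_{\delta\to0}\frac{\E_\nu N}{\log(1/\delta)}\le C\log^2(e/\Delta)\big(\Psi(\nu)+G(\nu)\big).
\]
\end{theorem}

\begin{remark}
We always have $\Psi+G\le3P$, with $P$ as in \eqref{eq:P}. Clearly $G\le P$. Given $n$, let $B$ consist of the arms with $\lambda_i>n$, together with arm $1$ if there are any. Then $|B|\le2P/n$. Starting from $i$, follow the minimizers in \eqref{eq:P} until an arm $j\in B\cup\{1\}$ is reached. The triangle inequality in $L^2$ gives $d_i(B)\le\Var(X_j-X_i)\le n(\mu_j-\mu_i)^2\le n\Delta_i^2$. Hence $\Psi\le2P$.
\end{remark}

\section{Algorithm and main theorem for Bernoulli variables}

We now give a guarantee for every $\delta$. The algorithm receives a countable family $\cQ$ of distributions on $\{0,1\}^K$, with description lengths $R(Q)$ such that $\sum_Qe^{-R(Q)}\le1$. We assume that $\cQ$ contains the uniform distribution with length at most $1$. This can be arranged by adding $1$ to the other lengths. The true $\nu$ need not belong to $\cQ$. Define the cross-entropy
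\[
H_k(Q)=\E_\nu\big[-\log Q(Y_2,\dots,Y_k)\big],
\]
where $Q(y_2,\dots,y_k)$ is the probability under $Q$ that $X_1-X_i=y_i$ for $2\le i\le k$. We write $H_k=H_k(\nu)=H(Y_2,\dots,Y_k)$ and $H_1=0$.

\paragraph{Training a predictor.}
Fix an arm $a$, a nonempty set $U\not\ni a$ of arms, and integers $s,m$ with $s$ dividing $m$. Write $Y_i^a=X_a-X_i$. In each round $t=1,\dots,m/s$, draw $I_{t,1},\dots,I_{t,s}$ independently and uniformly from $U$, and query these arms and $a$. Then draw one position $(t,u)$ uniformly among the $m$ positions.

Consider the Bayesian model in which $Q$ has prior proportional to $e^{-R(Q)}$ and the rounds are i.i.d.\ from $Q$. On a new round, predict $Y_i^a$ by its posterior mean, given the differences observed in training rounds $1,\dots,t-1$ and the new values of $Y^a_{I_{t,1}},\dots,Y^a_{I_{t,u-1}}$. Predict $0$ if these data have probability zero. The predictions for all $i\in U$ read the same differences, at most $s-1$ of them.

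\paragraph{An attempt.}
Let $J=\lceil\log_2(2|U|)\rceil$ and let $m\ge2^J$ be a power of two. An \emph{attempt of size $m$} trains, for each $j=1,\dots,J$, predictors $F_{i,j}$ with parameters $s=2^{J-j}$ and $m$. It then draws $2m/2^J$ multilevel samples with $F_{i,0}=Y_i^a$, using the same rounds for all $i\in U$. It returns an interval at level $x$ for each $\mu_a-\mu_i$.

\begin{algorithm}[ht]
\caption{Coding-BAI}\label{alg:2}
\begin{algorithmic}[1]
\FOR{$b=2,4,8,\dots$}
\STATE Start a new run with $x=\log(b^2/\delta)$, $S=[K]$ and $r=0$. Abandon it as soon as it would use more than $b$ queries.
\WHILE{$|S|>1$}
\STATE Pick $a\in S$. Set $U=S\setminus\{a\}$ and $g_a=0$.
\WHILE{$U\neq\emptyset$}
\STATE Make attempts of sizes $2^J,2^{J+1},\dots$ until one gives intervals of length at most $2^{-r}/4$ for at least half of $U$. Store their midpoints $g_i$ and remove these arms from $U$.\label{l:stage}
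\ENDWHILE
\STATE $S\gets\{i\in S:\ g_i\le\min_{j\in S}g_j+2^{-r}/4\}$ and $r\gets r+1$.
\ENDWHILE
\STATE \textbf{Return} the arm in $S$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fin}
Algorithm~\ref{alg:2} is $\delta$-sound on Bernoulli arms. Let $L=\log(K/(\delta\Delta))$ and $k_r=|\{i\in[K]:\Delta_i\le2^{-r}\}|$. Then
\[
\E_\nu N\le C\log^3(2K)\sum_{r\ge0:\ 2^{-r}\ge\Delta}\ \inf_{Q\in\cQ}\Big\{4^rL\,H_{k_r}(Q)+2^rLk_r+2^r\sqrt{Lk_rR(Q)}\Big\}.
\]
In particular,
\[
\E_\nu N\le C\log^3(2K)\inf_{Q\in\cQ}\left\{\Big(\frac{H_K(Q)}{\Delta^2}+\frac K\Delta\Big)L+\frac{\sqrt{KR(Q)L}}{\Delta}\right\}.
\]
\end{theorem}

\paragraph{Summary of the proof:}
The Bayesian code spends, in expectation, at most $R(Q)+(m/s)H_K(Q)$ nats on the $m$ training values. The average prediction error is therefore of order at most $H_K(Q)/s+R(Q)/m$. A vector of multilevel samples then costs $O(K\log K)$ queries, while the \emph{sum} of the variances of its coordinates is $O(H_K(Q)\log K+KR(Q)/m)$. This resolves half of the arms, and we repeat on the others.

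\medskip
Here are two examples, with logarithmic factors omitted.
\begin{itemize}
\item \emph{Latent types.} Each round has one of $M$ hidden types, with arbitrary frequencies, and an unknown table gives the rewards of each type. For each table, let $Q$ pick a row uniformly. Then $H_K(Q)\le\log M$ for the true table and $R=O(KM)$. The cost is $1/\Delta^2+K\sqrt M/\Delta$.
\item \emph{Hidden halfspaces.} Let $X_i=\mathbf 1\{\langle w_i,\xi\rangle\ge0\}$, where $\xi\in\mathbb R^d$ is unobserved and has any law, and the unknown $w_i$ have $q$-bit coordinates. By Sauer's lemma, each choice of weights allows at most $(K+1)^d$ reward vectors. Let $Q$ be uniform on them, with $R=O(Kdq)$. The cost is $d/\Delta^2+K\sqrt{dq}/\Delta$.
\end{itemize}
By merging families, one algorithm obtains all such bounds at once.

\section{Lower bounds}

When $\nu$ has Bernoulli arms, the results of this section only need soundness on Bernoulli arms. The restrictions on $\mu_1$ keep it away from the boundary, as in \cite{sbv}. Other fixed margins change only the constants.

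\begin{theorem}\label{thm:low}
Let $\nu$ be any distribution on $[0,1]^K$ with a unique best arm and $\mu_1\le3/4$. Every $\delta$-sound algorithm satisfies
\[
\E_\nu N\ge\frac1{37}\big(\Psi(\nu)+G(\nu)\big)\log\frac1{4\delta}.
\]
\end{theorem}

\begin{theorem}\label{thm:ent}
Let $\nu$ be any distribution on $\{0,1\}^K$ with a unique best arm and $\mu_1\in[1/4,3/4]$. Every $\delta$-sound algorithm satisfies
\[
\E_\nu N\ge\frac{H(Y_2,\dots,Y_K)}{430\,\Delta_K^2\log^2(e/\Delta_K)}\,\log\frac1{4\delta}.
\]
\end{theorem}

\paragraph{Summary of the proofs:}
Let each subset $A$ arrive at a Poisson rate proportional to the expected number of times the algorithm queries it. Let $B_\theta$ be the union of the arrivals up to time $\theta$, and let $D(\theta)=\E\,d_i(B_\theta)$. We tilt $\nu$ along the average residual of $Y_i$ given $X_{B_\theta}$, just enough to make arm $i$ better than arm $1$. The information that the algorithm collects about this tilt is controlled by $-D'(\theta)$. Soundness forces $-D'\ge D^2/\Delta_i^2$ as long as $D>4\Delta_i$. So every cheap algorithm yields small sets that predict well. For Bernoulli arms, revealing the rewards in their order of arrival then gives a short code for the whole vector.

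\medskip
For Bernoulli arms with arbitrary gaps, define
\[
\cE(\nu)=\sum_{i\ge2}\left(\frac{H(Y_i\mid Y_2,\dots,Y_{i-1})}{\Delta_i^2}+\frac1{\Delta_i}\right).
\]
This has the shape of \eqref{eq:P}, with each arm charged for the entropy that it adds to the better arms. Let $\nu_{[k]}$ be the law of the best $k$ arms.

\begin{corollary}\label{cor:ent}
Let $\nu$ be as in Theorem~\ref{thm:ent} and let $\ell=\log(e/\Delta)$. Then
\[
c\,\ell^{-3}\,\cE(\nu)\le\max_{2\le k\le K}T^*(\nu_{[k]})\le C\ell^2\,\cE(\nu).
\]
If $\Delta_K\le\kappa\Delta$, then
\[
\frac{c}{\kappa^2\ell^2}\Big(\frac{H_K}{\Delta^2}+\frac K\Delta\Big)\le T^*(\nu)\le C\ell^2\Big(\frac{H_K}{\Delta^2}+\frac K\Delta\Big).
\]
\end{corollary}

\begin{remark}\label{rem:bad}
The maximum over $k$ cannot be removed, because clearly suboptimal arms can be valuable predictors. In Appendix~\ref{app:cor}, deleting them multiplies $T^*$ by at least $c\sqrt K/\log^4K$. The characterization \eqref{eq:main} includes this effect.
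\end{remark}

Finally, the learning term of Theorem~\ref{thm:fin} is necessary. Call $\cQ$ \emph{admissible} if it consists of at most $e^R$ distributions on $\{0,1\}^K$, each with $\Delta\ge\varepsilon$ and $H_K\le h$. Let
\[
N^*=\sup_{\cQ\text{ admissible}}\ \inf_{\delta\text{-sound}}\ \max_{\nu\in\cQ}\ \E_\nu N,
\]
where soundness is required on all Bernoulli instances.

\begin{theorem}\label{thm:learn}
There is a numerical constant $C_1$ with the following property. Let $\varepsilon,\delta\le1/16$, $R\ge0$ and $h\ge C_1\log(L/\varepsilon)$, where $L=\log(K/(\delta\varepsilon))$. With $W$ as in \eqref{eq:three},
\[
\frac{c\,W}{\log(K/\varepsilon)}\le N^*\le C\log^4(K/\varepsilon)\,W .
\]
\end{theorem}

\section{Conclusion and future directions}

The cost of BAI with simultaneous queries is set by how well small sets of arms predict the reward differences. For Bernoulli arms with comparable gaps, this is measured by the joint entropy. Several questions remain. We have not determined the optimal logarithmic factors. For real-valued rewards, our upper bound is asymptotic in $\delta$. Both algorithms may take exponential time, and it would be useful to know which families $\cQ$ admit efficient versions. The learning term is sharp in the worst case over families, but a particular family may allow a smaller one.

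\begin{thebibliography}{99}\small
\bibitem{ppi} A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. \emph{Science}, 2023.
\bibitem{akl} P. M. Aronow, N. Kallus, P. Lopatto. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.
\bibitem{akt} A. Ashikhmin, G. Kramer, S. ten Brink. Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inf. Theory}, 2004.
\bibitem{ch} H. Chernoff. Sequential design of experiments. \emph{Ann. Math. Statist.}, 1959.
\bibitem{eldan} R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probab. Theory Relat. Fields}, 2020.
\bibitem{emm} E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 2006.
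\bibitem{fu} M. Fu, J.-Q. Hu, C.-H. Chen, X. Xiong. Simulation allocation for determining the best design in the presence of correlated sampling. \emph{INFORMS J. Comput.}, 2007.
\bibitem{gk} A. Garivier, E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem{giles} M. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 2008.
\bibitem{gkkw} L. Gy\"orfi, M. Kohler, A. Krzy\.zak, H. Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.
\bibitem{hks} D. Haussler, M. Kearns, R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Mach. Learn.}, 1994.
\bibitem{hu} L. Hu, A. Jayant, P. Li, P. Okoroafor, A. Shetty. Communication complexity of universal features. arXiv:2610.27402.
\bibitem{kcg} E. Kaufmann, O. Capp\'e, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR}, 2016.
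\bibitem{ls} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{mt} S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 2004.
\bibitem{mp} A. Maurer, M. Pontil. Empirical Bernstein bounds and sample variance penalization. \emph{COLT}, 2009.
\bibitem{mon} A. Montanari. Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.}, 2008.
\bibitem{rt} P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem{rrz} J. Robins, A. Rotnitzky, L. P. Zhao. Estimation of regression coefficients when some regressors are not always observed. \emph{JASA}, 1994.
\bibitem{sbv} E. M. Saad, G. Blanchard, N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630.
\bibitem{su} D. Schaden, E. Ullmann. On multilevel best linear unbiased estimators. \emph{SIAM/ASA J. Uncertain. Quantif.}, 2020.
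\bibitem{ttr} E. Tolochinsky, Y. Tenzer, Y. Romano. Valid best-model identification for LLM evaluation via low-rank factorization. arXiv:2605.10405.
\bibitem{yb} Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 1999.
\bibitem{yzz} J. Yao, J. Zhao, X. Zhou. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.
\bibitem{zhou} J. P. Zhou, C. Belardi, R. Wu, T. Zhang, C. Gomes, W. Sun, K. Weinberger. On speeding up language model evaluation. arXiv:2407.06172.
\end{thebibliography}

\appendix

\section{Notation}

\begin{itemize}
\item $\nu_A$ is the law of $X_A$, and $\|\cdot\|$ is the norm of $L^2(\nu)$.
\item $\Pi_Ag=\E_\nu[g\mid X_A]$. This is an orthogonal projection, and $\Pi_\emptyset g=\E_\nu g$. Thus $d_i(A)=\|Y_i-\Pi_AY_i\|^2$, which does not increase when $A$ grows.
\item Random sets are independent of $X$. An expression such as $\E\,H(X_i\mid X_B)$ is computed for each fixed $B$ and then averaged over $B$.
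\item $\kl(p,q)$ is the divergence between Bernoulli laws. We use the standard bounds
\[
p\log(1/q)-\log2\le\kl(p,q)\le\frac{(p-q)^2}{q(1-q)}.
\]
\item A discrete variable $V$ with most likely value $v$ satisfies
\begin{equation}\label{eq:mode}
\Pb(V\ne v)\le-\log\Pb(V=v)\le H(V).
\end{equation}
\end{itemize}

\section{Concentration lemmas}

The first lemma follows from Theorems 4 and 10 of \cite{mp} and a union bound.

\begin{lemma}\label{lem:eb}
Consider $n\ge2$ i.i.d.\ variables in $[-\beta,\beta]$ with variance $v$, and let $x\ge1$. From the sample, $\beta$ and $x$, one can compute an interval such that, with probability at least $1-e^{-x}$, it contains the mean and has length at most $C(\sqrt{vx/n}+\beta x/n)$.
\end{lemma}

We call an interval \emph{bad} if it violates this conclusion. The lemma is always applied to fresh rounds, conditionally on the predictors.

\begin{lemma}\label{lem:ml}
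The multilevel sample \eqref{eq:Z} satisfies $\E Z=\E F_0$, $|Z|\le3J$ and
\[
\Var Z\le6\sum_{j=1}^J2^{-j}\,\E(F_0-F_j)^2 .
\]
\end{lemma}

\begin{proof}
The first two claims are immediate. Put $v_j=\E(F_0-F_j)^2$, so that $v_0=0$. The levels are independent, and level $j$ has variance at most $2^{-j}\E(F_j-F_{j+1})^2\le2^{1-j}(v_j+v_{j+1})$. Sum over $j$.
\end{proof}

\section{Key lemmas}\label{app:key}

Fix $\nu$ with $\mu_1\le3/4$ and a $\delta$-sound algorithm. We may assume $\E_\nu N<\infty$. For nonempty $A$, let $N_A$ count the rounds with $C_t=A$. Put
\[
w_A=\frac{\E_\nu N_A}{\log(1/(4\delta))},\qquad n_i=\sum_{A\ni i}w_A,\qquad T=\sum_A|A|w_A=\sum_in_i=\frac{\E_\nu N}{\log(1/(4\delta))}.
\]

The change of measure inequality (\cite[Lemma 1]{kcg}, \cite[Chapter 33]{ls}), with subsets as actions, reads as follows. If $\nu'$ has a unique best arm other than $1$, then
\[
\sum_A\E_\nu[N_A]\,\KL(\nu_A,\nu'_A)\ge\log(1/(4\delta)).
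\]
It follows that
\begin{equation}\label{eq:com}
\sum_Aw_A\KL(\nu_A,\nu_A')\ge1\qquad\text{whenever arm $1$ is suboptimal under }\nu'.
\end{equation}
Indeed, if $\nu'$ has tied best arms, mix it with weight $\eta$ with the point mass at the unit vector of one of them. This breaks the tie and adds at most $-\log(1-\eta)$ to each divergence. Then let $\eta\to0$.

\begin{lemma}\label{lem:G}
For $i\ge2$ we have $n_i\ge1/(4\Delta_i)$. In particular $G\le4T$.
\end{lemma}

\begin{proof}
Obtain $\nu'$ by resetting $X_i$ to $1$ with probability $q>\Delta_i/(1-\mu_i)$, independently of $X$. Arm $i$ then beats arm $1$. If $i\notin A$, then $\nu'_A=\nu_A$. Otherwise $\nu'_A\ge(1-q)\nu_A$, so $\KL(\nu_A,\nu_A')\le-\log(1-q)$. As $q$ decreases to $\Delta_i/(1-\mu_i)$, this bound tends to $\log(1+\Delta_i/(1-\mu_1))\le4\Delta_i$. Apply \eqref{eq:com}.
\end{proof}

For $\theta\ge0$, select each $A$ independently with probability $1-e^{-\theta w_A}$, and let $B_\theta$ be the union of the selected sets. Then $\E|B_\theta|\le\theta T$. Differentiating the finite product measure gives, for any set function $f$,
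\begin{equation}\label{eq:gen}
\frac{d}{d\theta}\E f(B_\theta)=\sum_Aw_A\,\E\big[f(B_\theta\cup A)-f(B_\theta)\big].
\end{equation}

\begin{lemma}[A sound algorithm yields predictors]\label{lem:key}
For all $i\ge2$ and $\theta>0$,
\[
\E\,d_i(B_\theta)\le\max\{\Delta_i^2/\theta,\ 4\Delta_i\}.
\]
Moreover, $\E Y_i^2\le20T\Delta_i^2$.
\end{lemma}

\begin{proof}
The function $D(\theta)=\E\,d_i(B_\theta)$ is smooth and nonincreasing. Fix $\theta\ge0$ with $D(\theta)>4\Delta_i$. For a set $B$ let $\rho_B=Y_i-\Pi_BY_i$, and let $\rho$ be the average of $\rho_B$ over the law of $B_\theta$. Then $\rho$ is a function of $X$ with
\[
|\rho|\le2,\qquad\E_\nu\rho=0,\qquad\E_\nu[\rho Y_i]=D(\theta).
\]
For all $A$ and $B$,
\[
\|\Pi_A\rho_B\|^2\le\|\Pi_{A\cup B}\,\rho_B\|^2=\|\Pi_{A\cup B}Y_i-\Pi_BY_i\|^2=d_i(B)-d_i(A\cup B).
\]
By Jensen's inequality and \eqref{eq:gen},
\begin{equation}\label{eq:info}
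\sum_Aw_A\|\Pi_A\rho\|^2\le-D'(\theta).
\end{equation}

Take $\eta$ with $\Delta_i/D(\theta)<\eta\le1/4$, and set $d\nu'=(1-\eta\rho)\,d\nu$. This is a probability distribution, and $\E_{\nu'}Y_i=\Delta_i-\eta D(\theta)<0$. The density of $\nu'_A$ with respect to $\nu_A$ is $1-\eta\Pi_A\rho$. Since $-\log(1-z)\le z+z^2$ for $|z|\le1/2$, we get
\[
\KL(\nu_A,\nu_A')\le\eta^2\|\Pi_A\rho\|^2.
\]
Combine \eqref{eq:com} with \eqref{eq:info}, and let $\eta$ decrease to $\Delta_i/D(\theta)$. This gives
\begin{equation}\label{eq:ode}
-D'(\theta)\ge D(\theta)^2/\Delta_i^2\qquad\text{whenever }D(\theta)>4\Delta_i.
\end{equation}
If $D(\theta)>4\Delta_i$, monotonicity shows that $(1/D)'\ge\Delta_i^{-2}$ on all of $[0,\theta]$. Hence $D(\theta)\le\Delta_i^2/\theta$, which proves the first claim.

For the second, note that $D(0)=\Var Y_i$, and that $-D'(0)\le TD(0)$ by \eqref{eq:gen}. So \eqref{eq:ode} gives $\Var Y_i\le\max\{T\Delta_i^2,4\Delta_i\}$. By Lemma~\ref{lem:G}, $\Delta_i^2\le\Delta_i\le4T\Delta_i^2$. Therefore $\E Y_i^2\le16T\Delta_i^2+4T\Delta_i^2$.
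\end{proof}

If $\nu$ is supported on $\{0,1\}^K$, then so are all the alternatives used above.

\section{Proof of Theorem~\ref{thm:up}}

Since $\hat\Delta_i\le3/2$, we have $0\le j_i<J$ and $1/\hat\Delta_i\le2^{j_i}\le2/\hat\Delta_i$. So the algorithm is well defined.

\paragraph{Correctness.}
Given the pilot, the multilevel samples of arm $i$ are i.i.d.\ with mean $\mu_a-\mu_i$. A wrong answer requires a bad interval. This has probability at most $\sum_r\delta2^{-r-3}\le\delta$.

\paragraph{The pilot.}
Call the pilot \emph{accurate} if $a=1$ and, for all $i$ and $A$, the following hold: $\Delta_i\le\hat\Delta_i\le2\Delta_i$, and both $\hat d_i(A)$ and the true mean squared error of $f_{i,A}$ are within $\Delta^2$ of $d_i(A)$.

With $n$ observations, use cubic cells of side $n^{-1/(2K)}$ and predict $0$ on empty cells. Histogram regression is $L^2$-consistent for every distribution with bounded response, provided that the side tends to zero and $n$ times the cell volume tends to infinity \cite[Theorem 4.2]{gkkw}. There are finitely many pairs $(i,A)$. Together with Hoeffding's inequality, this shows that the pilot is accurate with probability at least $15/16$ once its length exceeds some $n_0(\nu)$.

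\paragraph{An epoch with an accurate pilot.}
Here $J\le C\log(e/\Delta)$ and $2^J\ge\Delta^{-2}$. The minimizer defining $s(2^j)$ is feasible for the $j$-th linear program, so $\E|B_j|\le2^{-j}\Psi$. The randomized predictor $f_{i,B_j}$ has mean squared error at most
\[
2^{j+1}\hat\Delta_i^2+2\Delta^2\le10\cdot2^j\Delta_i^2.
\]
The predictor $0$ obeys the same bound at $j=J$. By Lemma~\ref{lem:ml}, each multilevel sample of arm $i$ has variance at most $60J2^{j_i}\Delta_i^2$. There are $m2^{j_i}$ such samples, and $2^{-j_i}\le2\Delta_i$. Unless it is bad, the interval of arm $i$ therefore contains $\Delta_i$ and has length at most
\[
C\Delta_i\big(\sqrt{Jx/m}+Jx/m\big)<\Delta_i,
\]
provided that $c_0$ is large enough. It then lies in $(0,\infty)$.

Without the cap, the expected cost of line~\ref{l:play} is at most
\[
m\sum_{j<J}2^j\big(\E|B_j|+\E|B_{j+1}|\big)+2m\sum_{i\ge2}2^{j_i}\le m(2J\Psi+4G)\le C_2\,x\log^2(e/\Delta)(\Psi+G)
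\]
for a numerical $C_2\ge1$. Let $r_0$ be the least integer with $2^{r_0}\ge16C_2\log^2(e/\Delta)(\Psi+G)$. For $r\ge r_0$, Markov's inequality shows that the cap is exceeded with probability at most $1/16$.

\paragraph{Conclusion.}
An epoch $r\ge r_0$ whose pilot is longer than $n_0(\nu)$ stops with probability at least $3/4$, whatever happened before. Pilot lengths increase with $r$, so the algorithm stops almost surely. For small $\delta$, all pilots are long enough, and
\[
\E_\nu N\le\sum_{r\ge1}4^{-(r-r_0)_+}\Big(2^r\log\frac{2^{r+3}K}\delta+2K\big(r+\lceil\sqrt{\log(1/\delta)}\rceil\big)\Big)\le\big(3\cdot2^{r_0}+o(1)\big)\log\frac1\delta .
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:fin}}

\begin{lemma}\label{lem:train}
Consider an attempt of size $m$ with $|U|=k$. Let $Q\in\cQ$ and $h=\E_\nu[-\log Q((Y^a_i)_{i\in U})]$. The attempt makes at most $6Jm$ queries. If $v_i$ is the variance of a multilevel sample of arm $i$, given the training, then
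\[
\E\sum_{i\in U}v_i\le12Jh+24kR(Q)/m .
\]
\end{lemma}

\begin{proof}
Training one level costs at most $(m/s)(s+1)\le2m$ queries. A round at level $j$ of \eqref{eq:Z} reads at most $2\cdot2^{J-j}$ arms. So one vector of multilevel samples costs at most $2J2^J$, and the total cost is at most $2Jm+4Jm$.

We may assume $h<\infty$. Fix a level, with parameter $s$, and order its $m$ training values lexicographically in $(t,u)$. Given the indices, the Bayesian model assigns this sequence a probability of at least
\[
e^{-R(Q)}\prod_{t\le m/s}Q\big((Y^a_{i})_{i\in U}\text{ in round }t\big),
\]
because the values observed in a round are a function of its full vector of differences. Let $p_{t,u}$ be the predictive probability of the value observed at $(t,u)$, given the earlier values. The chain rule gives
\[
\sum_{t,u}\E[-\log p_{t,u}]\le R(Q)+mh/s.
\]
The values lie in $\{-1,0,1\}$, so the predictive mean has squared error at most $4(1-p_{t,u})^2\le-4\log p_{t,u}$.

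The reward vector of round $t$ is independent of the indices and of earlier rounds. The index $I_{t,u}$ is uniform on $U$ and independent of everything defining the predictor at $(t,u)$. Hence the expected squared error at $(t,u)$ equals the expected error of that predictor on a fresh round, averaged over $i\in U$. Averaging over $(t,u)$, with $s=2^{J-j}$, we obtain
\[
\sum_{i\in U}\E(Y_i^a-F_{i,j})^2\le4k\big(2^{j-J}h+R(Q)/m\big).
\]
Lemma~\ref{lem:ml} and $2^J\ge2k$ complete the proof.
\end{proof}

\paragraph{Correctness.}
An attempt computes no more intervals than it makes queries. So the run with budget $b$ produces a bad interval with probability at most $be^{-x}=\delta/b$. These probabilities sum to $\delta$.

As long as no interval is bad, every $g_i$ in phase $r$ is within $2^{-r}/8$ of $\mu_a-\mu_i$. Arm $1$ is then kept, and every kept arm has gap at most $2^{-r-1}$. By induction, $1\in S\subseteq[k_r]$ at the start of phase $r$. The answer is therefore correct, and only phases with $2^{-r}\ge\Delta$ take place.

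\paragraph{Cost of a run.}
Consider a run at level $x$ without the budget constraint. Let $N'$ count its queries until it ends or completes an attempt with a bad interval. Define
\[
\Phi(x)=\log^3(2K)\sum_{r\ge0:\ 2^{-r}\ge\Delta}\ \inf_{Q\in\cQ}\Big\{4^rxH_{k_r}(Q)+2^rxk_r+2^r\sqrt{xk_rR(Q)}\Big\}.
\]
We claim that $\E N'\le C\Phi(x)$.

Consider an execution of line~\ref{l:stage} in phase $r$, begun before any bad interval. Fix $Q$ and let $k=|U|$. Since $U\cup\{a\}\subseteq[k_r]$, the vector $(Y_i^a)_{i\in U}$ is a function of $(Y_2,\dots,Y_{k_r})$. So $h\le H_{k_r}(Q)$ in Lemma~\ref{lem:train}. Apply Markov's inequality to the training, and then to the arms. With probability at least $3/4$, at least half of the arms in $U$ have $v_i\le C(Jh/k+R(Q)/m)$.

The attempt draws at least $m/(2k)$ samples. Unless one of them is bad, the intervals of those arms have length at most
\[
C\left(\sqrt{\frac{Jhx}m}+\frac{\sqrt{kR(Q)x}}m+\frac{Jkx}m\right).
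\]
This is at most $2^{-r}/4$ as soon as
\[
m\ge m_0:=C\big(4^rJhx+2^rJkx+2^r\sqrt{kR(Q)x}\big),
\]
and we may assume $m_0\ge2^J$. Each attempt with $m\ge m_0$ thus ends the execution, or produces a bad interval, with probability at least $3/4$. The sizes double, so the expected contribution to $N'$ is at most $CJm_0$. A phase contains at most $\log_2(2K)$ executions of line~\ref{l:stage}. Summing over executions and phases proves the claim.

\paragraph{Restarts.}
The function $\Phi$ is nondecreasing, and $\Phi(x)/x$ is nonincreasing. Taking $Q$ uniform gives $\Phi(L)\le CKL\log^3(2K)/\Delta^2$, so $\log\Phi(L)\le CL$. For $b=z\Phi(L)$ with $z\ge1$, it follows that $x=\log(b^2/\delta)\le(C+\log z)L$. Hence $\Phi(x)\le(C+\log z)\Phi(L)$.

Once $z$ exceeds a numerical constant, Markov's inequality gives $\Pb(N'>b)\le1/8$. A bad interval occurs within the budget with probability at most $\delta/b\le1/8$. So each such run returns an arm with probability at least $3/4$. The budgets double, and therefore $\E_\nu N\le C\Phi(L)$. In particular the algorithm stops almost surely. The second bound of the theorem follows by summing geometric series.\qed

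\section{Proof of Theorem~\ref{thm:low}}

We use the notation of Appendix~\ref{app:key}. Fix $n\ge1$ and let $I=\{i\ge2:\ n\Delta_i<4\}$, so that $|I|\le4G/n$. Let $B$ be the union of $B_{1/n}$, of $I$, and of $\{1\}$ if $I\neq\emptyset$.

For $i\in I$ we have $d_i(B)=0$. For $i\notin I$ we have $4\Delta_i\le n\Delta_i^2$, so Lemma~\ref{lem:key} gives $\E\,d_i(B)\le n\Delta_i^2$. Thus $B$ is feasible in \eqref{eq:Psi}, and
\[
n\,s(n)\le n\,\E|B|\le T+8G.
\]
By Lemma~\ref{lem:G}, $\Psi+G\le T+9G\le37T$.\qed

\section{Proof of Theorem~\ref{thm:ent}}

Keep the notation of Appendix~\ref{app:key}. Put $Y=(Y_2,\dots,Y_K)$, $\gamma=\Delta_K$ and $\ell_\gamma=\log(e/\gamma)$.

\paragraph{The entropy of one arm.}
Let $u_i(\theta)=\E\,H(X_i\mid X_1,X_{B_\theta})$. The function $\varphi(z)=z\log(e/z)$ is concave and increasing on $[0,1]$. A Bernoulli variable with parameter $p$ has entropy at most $\varphi(\min\{p,1-p\})\le\varphi(2p(1-p))$. Moreover,
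\[
\E\,\Var(X_i\mid X_1,X_B)=d_i(B\cup\{1\})\le d_i(B).
\]
For $0<\theta\le\gamma/4$, Lemma~\ref{lem:key} gives $\E\,d_i(B_\theta)\le\gamma^2/\theta$. By Jensen's inequality, and since $2\gamma^2/\theta\ge\gamma$,
\begin{equation}\label{eq:u}
u_i(\theta)\le\varphi\big(\min\{1,2\gamma^2/\theta\}\big)\le\min\{1,\ 2\gamma^2\ell_\gamma/\theta\}.
\end{equation}

\paragraph{The entropy given the best arm.}
Let $F(\theta)=\E\,H(X_{B_\theta}\mid X_1)$, so that $F(0)=0$. By \eqref{eq:gen}, the chain rule and subadditivity,
\[
F'(\theta)=\sum_Aw_A\,\E\,H(X_A\mid X_1,X_{B_\theta})\le\sum_{i\ge2}n_iu_i(\theta).
\]
With \eqref{eq:u}, this gives
\[
F(\gamma/4)\le T\Big(\gamma^2+\int_{\gamma^2}^{\gamma}\frac{2\gamma^2\ell_\gamma}\theta\,d\theta\Big)\le2T\gamma^2\ell_\gamma^2 .
\]
Lemma~\ref{lem:G} gives $K-1\le\gamma G\le4T\gamma$. Using the chain rule and subadditivity again,
\begin{equation}\label{eq:cond}
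H(Y\mid X_1)\le F(\gamma/4)+\sum_{i\ge2}u_i(\gamma/4)\le2T\gamma^2\ell_\gamma^2+8(K-1)\gamma\ell_\gamma\le34\,T\gamma^2\ell_\gamma^2 .
\end{equation}

\paragraph{Removing the conditioning.}
Let $q=\Pb(Y\ne0)$. The variable $p(Y)=\Pb(X_1=1\mid Y)$ lies in $[0,1]$ and is constant on $\{Y=0\}$. Its variance is therefore at most $q$, and
\[
H(Y)-H(Y\mid X_1)=\E\,\kl(p(Y),\mu_1)\le\frac{q}{\mu_1(1-\mu_1)}\le\frac{16}3q .
\]
For $z\in\{0,1\}$, let $y$ be the most likely value of $Y$ given $X_1=z$. Either $y=0$, or $\{Y=y\}\subseteq\{Y_i\ne0\}$ for some $i$. In both cases \eqref{eq:mode} gives
\[
\Pb(Y\neq0\mid X_1=z)\le H(Y\mid X_1=z)+\max_i\Pb(Y_i\ne0\mid X_1=z).
\]
Average over $z$, and use $\Pb(Y_i\neq0)=\E Y_i^2\le20T\gamma^2$ from Lemma~\ref{lem:key}. We obtain $q\le H(Y\mid X_1)+40T\gamma^2$. With \eqref{eq:cond},
\[
H(Y)\le\Big(\frac{19}3\cdot34+\frac{16}3\cdot40\Big)T\gamma^2\ell_\gamma^2\le430\,T\gamma^2\ell_\gamma^2 .
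\]
This proves the theorem.\qed

\section{Proof of Corollary~\ref{cor:ent} and of the examples}\label{app:cor}

\paragraph{Upper bounds.}
Fix $n\ge1$. Start from $A=\emptyset$, examine $i=2,\dots,K$ in order, and add $i$ to $A$ if $\E\,\Var(Y_i\mid Y_A)>n\Delta_i^2$. The final set, with arm $1$ added if it is nonempty, is feasible in \eqref{eq:Psi}. Predicting $Y_i$ by its conditional mode and using \eqref{eq:mode} gives $\E\,\Var(Y_i\mid Y_{A'})\le4H(Y_i\mid Y_{A'})$ for any $A'$. Hence
\[
n|A|\le4\sum_{i\in A}\frac{H(Y_i\mid Y_{A\cap[i-1]})}{\Delta_i^2}\le4\sum_{i\ge2}\frac{H_i-H_{i-1}}{\Delta_i^2}.
\]
The last step is summation by parts: the weights $\Delta_i^{-2}$ are nonincreasing, and the partial sums satisfy $H(Y_{A\cap[k]})\le H_k$. Thus $\Psi+G\le8\cE$. Both upper bounds now follow from Theorem~\ref{thm:up}, since $\cE(\nu_{[k]})\le\cE(\nu)\le H_K/\Delta^2+K/\Delta$.

\paragraph{Lower bounds.}
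Let $M=\max_{k\ge2}H_k/\Delta_k^2$. Theorem~\ref{thm:ent}, applied to each $\nu_{[k]}$, gives $M\le C\ell^2\max_kT^*(\nu_{[k]})$. Summation by parts and $1-z\le-\log z$ give
\[
\cE-G=\frac{H_K}{\Delta_K^2}+\sum_{k=2}^{K-1}\frac{H_k}{\Delta_k^2}\Big(1-\frac{\Delta_k^2}{\Delta_{k+1}^2}\Big)\le M\Big(1+2\log\frac{\Delta_K}\Delta\Big)\le2\ell M .
\]
Also $G\le4T^*(\nu)$ by Lemma~\ref{lem:G}. This proves the first lower bound. The second follows from Theorem~\ref{thm:ent} and $G\ge(K-1)/(\kappa\Delta)$.\qed

\paragraph{Independent arms and parities.}
Take $k\ge2$ independent Bernoulli arms with means $1/2+\Delta,1/2,\dots,1/2$, where $\Delta\le1/4$. Let any further arms be copies of arm $2$. If $B$ contains neither arm $i$ nor a copy of it, then $d_i(B)\ge1/4$. At $n=1/(8\Delta^2)$, a feasible $B$ must therefore meet each of the $k-1$ suboptimal classes with probability at least $1/2$. Hence
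\begin{equation}\label{eq:ind}
\Psi\ge\frac{k-1}{16\Delta^2}.
\end{equation}
With $k=K$ and $\Delta=1/K$, this gives the bound $T^*\ge cK^3$ of Section~\ref{sec:mot}. The parity instance has $H_K\le\log(2K)$, so Corollary~\ref{cor:ent} gives $T^*\le CK^2\log^3K$.

\paragraph{The example of Remark~\ref{rem:bad}.}
Let $m\ge4$ and $\Delta=m^{-2}$. Take independent fair bits $\xi_0,\dots,\xi_m$, a uniform $V\in[m]$, and a Bernoulli variable $\zeta$ of mean $2\Delta$. The arms are:
\begin{itemize}
\item the best arm $\max\{\xi_0,\zeta\}$, of mean $1/2+\Delta$;
\item $m^2+1$ arms with gap $\Delta$, namely $\xi_0$ and, for each $v,j\in[m]$, the arm equal to $\xi_j$ if $V=v$ and to $\xi_0$ otherwise;
\item $3m$ arms with gap at least $1/4$, namely $\mathbf 1\{V=j\}$, $\xi_j\xi_0$ and $\xi_j(1-\xi_0)$ for $j\in[m]$.
\end{itemize}
The last group, $\xi_0$ and the best arm determine all rewards, so $s(n)\le3m+2$. Each arm of the second group differs from the best arm with probability at most $1/m$, so $s(n)=0$ for $n\ge m^3$. Thus $\Psi+G\le Cm^4$ and $T^*\le Cm^4\log^2m$.

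After deleting the last group, the entropy of the differences is still at least $m\log2$, as one sees by conditioning on $(V,\xi_0,\zeta)$. Theorem~\ref{thm:ent} then gives $T^*\ge cm^5/\log^2m$.

\section{Proof of Theorem~\ref{thm:learn}}

Write $l=\log(1/\delta)$ and $\lambda=\log(K/\varepsilon)$. Both exceed $2$, so $L=l+\lambda\le l\lambda$.

\paragraph{Upper bound.}
Give each member of an admissible family the length $R+1$, and add the uniform distribution. Apply Theorem~\ref{thm:fin} once with $Q=\nu$ and once with $Q$ uniform.

\paragraph{The first two terms.}
Use the single distribution of \eqref{eq:ind} with gap $\varepsilon$ and $k=\min\{K,\lfloor h\rfloor\}$. Its entropy is at most $h$. Theorem~\ref{thm:low} gives
\begin{equation}\label{eq:two}
N^*\ge c\,l\Big(\frac{\min\{h,K\}}{\varepsilon^2}+\frac K\varepsilon\Big).
\end{equation}

\paragraph{Building a hard family.}
Set
\[
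p=\min\left\{\frac1{16},\ \varepsilon\sqrt{\frac{R}{172KL\log(1/\varepsilon)}}\right\}.
\]
We show that $N^*\ge cKpl/\varepsilon^2$. If $p<\varepsilon$, this follows from \eqref{eq:two}. So assume $p\ge\varepsilon$, and let $M=\lceil42pL/\varepsilon^2\rceil$.

Draw an $M\times K$ table with independent Bernoulli entries. Under $\Pb_1$, the first column has parameter $p+2\varepsilon$ and the others have parameter $p$. Under $\Pb_i$, for $i\ge2$, the parameter of column $i$ is changed to $p+4\varepsilon$. A table defines a reward distribution: each round uses a uniformly random row.

Call the table \emph{typical} if every column average is within $\varepsilon/2$ of its parameter. All parameters are at most $5p$. By Bernstein's inequality, under each $\Pb_i$ the table fails to be typical with probability at most $2K\exp(-M\varepsilon^2/(42p))\le\delta$. A table typical for $\Pb_i$ has best arm $i$ and gaps at least $\varepsilon$.

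Let $\cQ$ consist of the distributions given by tables typical for $\Pb_1$. Each has entropy at most $\log M\le h$, if $C_1$ is large enough. Each column has at most $4pM$ ones, so
\[
\log|\cQ|\le4KpM\log\frac e{4p}\le\frac{172Kp^2L\log(1/\varepsilon)}{\varepsilon^2}\le R.
\]
Hence $\cQ$ is admissible.

\paragraph{The lower bound for this family.}
Suppose that a $\delta$-sound algorithm has $\E_\nu N\le n$ for all $\nu\in\cQ$. Interrupt it as soon as it would exceed $4n$ queries. Let $E$ be the event that it returns arm $1$ without being interrupted. Then
\[
\Pb_1(E)\ge(1-\delta)(3/4-\delta)\ge1/2,\qquad\Pb_i(E)\le2\delta\quad(i\ge2).
\]
Add the row indices to the transcript. A query of arm $i$ then reveals either an entry already seen or a fresh Bernoulli variable. Let $N_i$ count the queries of arm $i$ made by the interrupted algorithm. The chain rule and the data processing inequality give
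\[
\frac{32\varepsilon^2}p\,\E_1N_i\ \ge\ \kl(p,p+4\varepsilon)\,\E_1N_i\ \ge\ \kl\big(\Pb_1(E),\Pb_i(E)\big)\ \ge\ \frac12\log\frac1{8\delta}\ \ge\ \frac l8 .
\]
Since $\sum_iN_i\le4n$, summing over $i\ge2$ gives $n\ge cKpl/\varepsilon^2$.

\paragraph{Conclusion.}
Substituting the value of $p$ and using $L\log(1/\varepsilon)\le l\lambda^2$, we obtain
\[
N^*\ge c\min\left\{\frac{Kl}{\varepsilon^2},\ \frac{\sqrt{KRl}}{\lambda\varepsilon}\right\}.
\]
Together with \eqref{eq:two}, this gives $N^*\ge cW/\lambda$.\qed

\end{document}
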